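# Constraint-Independent Gain Analysis of Constrained Optimization Dynamics via Filtered Storage Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the continuous time primal-dual gradient dynamics of a convex program with $d$ constraints when a bounded input acts on the primal equation. Kosaraju, Chinde, Pasumarthy, Kelkar and Singh proved that this system is passive, and that it converges when the input is zero, the Hessian of the cost is positive definite and Slater's condition holds. We first construct a storage function from filtered versions of the multipliers and of the mixed potential. We then show that, for a $\sigma$-strongly convex cost, the asymptotic peak gain from the input to the primal error is at most $\sqrt{20d+30}/\sigma$. The constraints enter this bound only through their number. They may be nonlinear, degenerate or inconsistent, provided there is a cheapest point of least constraint violation, from which the error is measured. The worst-case gain is at least $(1+\sqrt d)/\sigma$, so the bound is optimal up to a factor smaller than $4.5$. Finally, for a cost that is only strictly convex, the unforced primal trajectory converges if and only if such a point exists, and convergence then persists under every input that tends to zero. The results are applied to building energy management under a supply cap.

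## 1 Introduction

The primal-dual gradient method of Arrow, Hurwicz and Uzawa [2] solves a convex program by descending the Lagrangian in the decision variables and ascending it in the multipliers. In communication networks, power systems and buildings it often runs continuously as a controller. It is then exposed to errors in the gradient and to fluctuating prices, and its constraints need not be well conditioned or even consistent.

Convergence of the unforced dynamics is well understood when a saddle point exists. It was studied with a Krasovskii function in [3], with an invariance principle for Carathéodory systems in [4], and with monotone operators in [5]. In [1, Proposition 3.4], the authors obtained the dynamics by interconnecting a Brayton-Moser (BM) system with a switched system. They showed that the interconnection, with external input $v$, is passive with port variables $(\dot v,-\dot x)$. For $v=0$ they deduced convergence under a positive definite Hessian and Slater's condition.

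Less is known for nonzero inputs. For equality constraints, $L_2$ gains are studied in [6] and input-to-state stability is proved in [7], where the authors point out that their analysis does not cover the projection needed for inequalities. Integral input-to-state stability of a related system for linear programs is shown in [8]. Exponential stability of augmented dynamics is established in [9], [10], [11], with constants that depend on singular values or Hoffman constants of the constraints. In [12], [13], ultimate bounds under disturbances are derived after regularizing the Lagrangian. For inconsistent constraints, the augmented Lagrangian method is known to solve a closest feasible problem [14], [15], [16]. The analysis in [16] needs no constraint qualification, but it minimizes over the primal variable at each step and assumes summable errors.

### Motivations and Main contributions

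A gain bound derived from an exponential rate deteriorates as the constraints approach degeneracy, and it is unavailable when there is no equilibrium. We show that the primal variable does not suffer this deterioration. For the unmodified system of [1], with $d$ constraints, we prove the following.

1. If the cost is $\sigma$-strongly convex, then for inputs of any size
$$\limsup_{t\to\infty}|x(t)-x^*|\le \frac{\sqrt{20d+30}}{\sigma}\,\limsup_{t\to\infty}|v(t)|,$$
with an explicit transient estimate (Proposition 3.4). Here $x^*$ is the cheapest point of least constraint violation, and only its existence is assumed.
2. The constant $\sqrt{20d+30}$ cannot be replaced by any number below $1+\sqrt d$, even for quadratic programs (Proposition 5.1).
3. For a strictly convex cost, the existence of $x^*$ is necessary and sufficient for convergence of the unforced primal trajectory. When $x^*$ exists, small inputs cause small ultimate errors from every initial state (Proposition 3.5).

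To our knowledge, the first statement is new even for affine constraints.

The proof uses several existing ideas. Adding a multiple of the mixed potential to a quadratic form in the velocities goes back to Brayton and Moser [17]. Our filtered lower bound on the Lagrangian is modelled on Nesterov's estimate sequences [18]. Shifting the constraints by their least violation is standard [14], [15], [16]. The dimension enters through an argument that Beretta, Cesari, Colomboni and Paudice [19] introduced for the last iterate of the subgradient method, in which last visits to successive levels produce pairwise obtuse vectors. That argument does not apply directly to primal-dual dynamics, whose multipliers oscillate and do not follow the gradient of the dual function. Our main step is the construction of a storage function to which it does apply.

## 2 Preliminaries

### The primal-dual dynamics

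Consider the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad h(x)=0,\quad g_i(x)\le 0,\ \ i=1,\dots,p. \tag{1}$$
Throughout, $f$ is $C^1$ and strictly convex, $h:\mathbb R^n\to\mathbb R^m$ is affine, and each $g_i$ is $C^1$ and convex. We write
$$d=m+p\ge1,\qquad c=(h,g),\qquad K=\mathbb R^m\times\mathbb R^p_+,\qquad y=(\lambda,\mu),\qquad z=(x,y).$$
The Lagrangian $L(x,y)=f(x)+y^\top c(x)$ plays the role of the BM mixed potential. Norms are Euclidean, and suprema and limits of measurable functions ignore null sets. Let
$$D(\xi,x)=f(\xi)-f(x)-\nabla f(x)^\top(\xi-x).$$
The cost is $\sigma$-strongly convex if $D(\xi,x)\ge\frac\sigma2|\xi-x|^2$, where $\sigma>0$.

The closed loop system of [1, Appendix D], with its input $v$, is
$$-\tau_x\dot x=\nabla_xL(x,y)+v,\qquad \tau_\lambda\dot\lambda=h(x),\qquad \tau_{\mu_i}\dot\mu_i=\begin{cases}g_i(x),&\mu_i>0,\\ \max\{0,g_i(x)\},&\mu_i=0.\end{cases} \tag{2}$$
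Here $\tau_x,\tau_\lambda$ are symmetric positive definite and $\tau_{\mu_i}>0$. Put $\tau_y=\operatorname{diag}(\tau_\lambda,\tau_{\mu_1},\dots,\tau_{\mu_p})$. Passing to $\tau_x^{1/2}x$, $\tau_y^{1/2}y$, $\tau_y^{-1/2}c$ and $\tau_x^{-1/2}v$ turns all time constants into identities and preserves our assumptions. We work in these coordinates.

System (2) is the evolution equation of the maximal monotone operator $(x,y)\mapsto(\nabla_xL(x,y),\,-c(x)+N_K(y))$, where $N_K$ is the normal cone. Hence each initial state in $\mathbb R^n\times K$ and each measurable, locally bounded input determine a unique locally Lipschitz trajectory on $[0,\infty)$; see [20, Chapter III] and [5]. Almost everywhere,
$$\dot y=c(x)+\pi,\qquad \pi\in\{0\}\times\mathbb R^p_+,\qquad \pi^\top y=0,\qquad |\dot y|\le|c(x)|. \tag{3}$$
By (3) and convexity, two trajectories $z,z'$ with inputs $v,v'$ satisfy
$$\frac{d}{dt}\frac12|z-z'|^2\le-(\nabla f(x)-\nabla f(x'))^\top(x-x')-(v-v')^\top(x-x'). \tag{4}$$
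For locally Lipschitz $v$, take $z'$ to be a time shift of $z$, integrate, divide by the squared shift and let the shift tend to zero. This gives the passivity property of [1], with storage $\frac12|\dot z|^2$ and supply $-\dot v^\top\dot x$. That property therefore holds under the present assumptions as well.

### Facts from convex analysis

We use three classical facts.

- **(F1)** For a finite continuous convex-concave function on a product of nonempty closed convex sets, one of them bounded, $\inf\sup=\sup\inf$ [21, Corollary 37.3.2].
- **(F2)** Let $\Phi:\mathbb R^n\to\mathbb R$ be convex. If $\zeta\neq0$ and $\limsup_{r\to\infty}\Phi(r\zeta)/r\le0$, then $\Phi$ is nonincreasing in the direction $\zeta$ from every point. If there is no such $\zeta$, the sublevel sets of $\Phi$ are bounded [21, Section 8].
- **(F3)** A family of vectors in $\mathbb R^d$ with pairwise negative inner products has at most $d+1$ members.

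## 3 Storage function based analysis of the optimization problem

Let $c^+(x)=(h(x),\max\{g(x),0\})$, with the maximum taken componentwise, and let $\varphi(x)=|c^+(x)|$. Consider the least violation problem
$$\text{minimize}\ f(x)\quad\text{subject to}\quad x\in\operatorname{argmin}\varphi. \tag{5}$$
If (1) is feasible, then (5) is the same problem. By strict convexity, (5) has at most one solution $x^*$. If $f$ is strongly convex, $x^*$ exists whenever $\varphi$ attains its minimum. This covers every feasible problem. It also covers every problem with affine constraints, since minimizing $\varphi^2$ is then a convex quadratic program that is bounded below.

### 3.1 The shifted mixed potential

In this subsection and the next, assume that $x^*$ exists, and put $s=c^+(x^*)\in K$. Let $B$ denote either $\mathbb R^n$ or a closed ball centred at $x^*$. Define
$$P(\xi,\eta)=f(\xi)-f(x^*)+\eta^\top(c(\xi)-s),\qquad G_B(\eta)=-\inf_{\xi\in B}P(\xi,\eta),\qquad G=G_{\mathbb R^n}. \tag{6}$$
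Thus $G(\eta)$ is the dual suboptimality of $\eta$ for the shifted constraints.

**Proposition 3.1.** *The following hold for all $\xi\in\mathbb R^n$, $\eta\in K$ and $r\ge0$.*

*(i) $P(x^*,\eta)\le0$ and $P(\xi,\eta+rs)\ge P(\xi,\eta)$.*

*(ii) $0\le G_B(\eta)\le G(\eta)$, and $\inf_K G=0$.*

*(iii) Along a trajectory of (2), outside a null set of times that does not depend on $\xi,\eta,r$,*
$$\dot x^\top(x-\xi)\le P(\xi,y)-P(x,y)-D(\xi,x)+|v|\,|x-\xi|, \tag{7}$$
$$(\dot y-s)^\top(y-\eta-rs)\le P(x,y)-P(x,\eta). \tag{8}$$

The infimum in (ii) need not be attained. Proofs that do not appear in the text are collected in the Appendix.

### 3.2 A filtered storage function

Consider a time interval $[0,t_f]$ on which $x(t)\in B$. We describe the balance between curvature and input by constants $\beta>0$ and $k\ge0$ such that, for almost every $t\in[0,t_f]$,
$$D(\xi,x(t))-|v(t)|\,|\xi-x(t)|\ \ge\ \beta\Big(\tfrac12|\xi-x(t)|^2-k\Big)\qquad\forall\,\xi\in B. \tag{9}$$
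The initial state is measured by
$$b_0=\sup_{\xi\in B}\Big\{\tfrac12|x(0)-\xi|^2-\beta^{-1}P(\xi,y(0))\Big\}\ \ge 0. \tag{10}$$
Dividing $f,c,v$ by $\beta$ and using $\beta t$ as time reduces to $\beta=1$. In that case put $w(t)=y(t)-ts$ and introduce the filters
$$\begin{aligned}\dot u&=-u+w,&u(0)&=y(0),\\ \dot b&=-b-P(x,y)+k,\qquad&b(0)&=b_0,\\ \dot Z&=-Z+|\dot u|^2,&Z(0)&=0.\end{aligned} \tag{11}$$
They serve only in the analysis. Our storage function is
$$V=b+\tfrac12|\dot u|^2+Z. \tag{12}$$
The storage function of [1] consists of squared velocities alone, and its supply involves $\dot v$. In (12) the velocities are filtered and the mixed potential is retained through $b$. As a result, the dissipation inequality for $V$ involves neither $\dot v$ nor derivatives of the constraints.

Since $V$ can increase, we need a bound on its total rise. The next statement is a continuous time version, with an added storage term, of the argument in [19, Section 4].

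**Proposition 3.2.** *Let $u:[0,t_f]\to\mathbb R^d$ and $V:[0,t_f]\to\mathbb R$ be any absolutely continuous functions, and let $C,\kappa\ge0$. Suppose that for each $a\in[0,t_f]$ and almost every $t\in[a,t_f]$,*
$$\frac{d}{dt}\Big(\tfrac12|u(t)-u(a)|^2+CV(t)\Big)\le V(a)-V(t)+\kappa. \tag{13}$$
*Then $V(t)\le V(a)+2(d+1)\kappa$ whenever $0\le a\le t\le t_f$.*

We show in the Appendix that (12) dominates $\frac12|x-x^*|^2$ and satisfies (13) with $C=\frac32$ and $\kappa=\frac52k$. This leads to the following estimates.

**Proposition 3.3.** *Suppose that $x(t)\in B$ on $[0,t_f]$, that (9) holds, and that $b_0<\infty$. Then for all $t\in(0,t_f]$ and $\eta\in K$,*
$$|x(t)-x^*|^2\le 2b_0+10(d+1)k, \tag{14}$$
$$|x(t)-x^*|^2\le(10d+15)k+\frac{2G_B(\eta)}{\beta}+\frac{|y(0)-\eta|^2+5b_0}{\beta t}. \tag{15}$$

### 3.3 The overall optimization problem

We can now state the main result.

**Proposition 3.4.** *Let $f$ be $\sigma$-strongly convex and let (5) have a solution $x^*$. Then every trajectory of (2) satisfies, for all $t>0$ and $\eta\in K$,*
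$$|x(t)-x^*|^2\le\frac{20d+30}{\sigma^2}\sup_{[0,t]}|v|^2+\frac{4G(\eta)}{\sigma}+\frac{2|y(0)-\eta|^2+10b_0}{\sigma t}, \tag{16}$$
*where $b_0$ is the finite number (10) with $B=\mathbb R^n$ and $\beta=\sigma/2$. Consequently,*
$$\limsup_{t\to\infty}|x(t)-x^*|\le\frac{\sqrt{20d+30}}{\sigma}\,\limsup_{t\to\infty}|v(t)|. \tag{17}$$

**Remark 1.** If (1) has a Karush-Kuhn-Tucker (KKT) point $(x^*,y^*)$, then $G(y^*)=0$ and one can take $\eta=y^*$ in (16). The gain in (17) involves no rank, Slater or Lipschitz constant. It is also independent of $\tau_\lambda$ and $\tau_{\mu_i}$, which only rescale the constraints.

The same storage function handles costs without uniform curvature.

**Proposition 3.5.** *Let $f$ be only strictly convex.*

*(i) Suppose that (5) has a solution $x^*$. For every $\delta>0$ there is an $\varepsilon>0$ such that every trajectory with $\limsup|v|<\varepsilon$ satisfies $|x(t)-x^*|\le\delta$ for all large $t$. If $f$ is $\sigma$-strongly convex on a ball centred at $x^*$, then (17) holds whenever $\limsup|v|$ is below a positive threshold that does not depend on the initial state.*

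*(ii) Suppose that (5) has a solution $x^*$ and that $v(t)\to0$. Then $x(t)\to x^*$ and $\dot y(t)\to s$. If moreover $v=0$ and (1) has a KKT point, then $z(t)$ converges to a KKT point.*

*(iii) If (5) has no solution and $v=0$, then $|x(t)|\to\infty$ along every trajectory.*

The last sentence of (ii) contains the convergence statement of [1, Proposition 3.4].

## 4 Building Energy Management Formulation

We return to the $N$-zone building problem of [1, Section 4]. Its variables are the zone temperatures $T\in\mathbb R^N$ and the supply $q\in\mathbb R$. We add a cap on the supply, as may be imposed during a demand response event. Up to a constant in the cost, the problem is
$$\begin{aligned}\text{minimize}\quad&\sum_{i=1}^N\gamma_i(T_i-T_i^{ref})^2+\rho_1q^2+\rho_2q\\ \text{subject to}\quad&AT+q_0=q,\qquad T_i^{min}\le T_i\le T_i^{max},\qquad q\le q^{max},\end{aligned} \tag{18}$$
where $\gamma_i,\rho_1>0$ and the scalar equality is the steady state heat balance. The cap can be incompatible with the comfort bounds, and the dynamics then have no equilibrium.

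Let the set points and the price coefficient deviate from their nominal values by $\Delta T_i^{ref}(t)$ and $\Delta\rho_2(t)$. The dynamics take the form (2) with $x=(T,q)$ and
$$v=(-2\gamma_1\Delta T_1^{ref},\dots,-2\gamma_N\Delta T_N^{ref},\ \Delta\rho_2).$$
Jumps, such as those of a time-of-use tariff, are allowed.

**Proposition 4.1.** *The least violation problem associated with (18) has a unique solution $(T^*,q^*)$. With unit time constants, every trajectory satisfies*
$$\limsup_{t\to\infty}\big|(T(t)-T^*,\,q(t)-q^*)\big|\le\frac{\sqrt{40N+70}}{2\min\{\gamma_1,\dots,\gamma_N,\rho_1\}}\,\limsup_{t\to\infty}|v(t)|.$$

*Proof.* The cost is strongly convex with $\sigma=2\min\{\gamma_1,\dots,\gamma_N,\rho_1\}$ and the constraints are affine, so (5) has a solution. Apply Proposition 3.4 with $d=2N+2$. ∎

This gain does not depend on the thermal parameters, the comfort bounds or the cap.

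## 5 Examples

In this section we test the results on examples that can be analysed by hand. The first shows that the growth of the gain with $d$ cannot be avoided.

**Proposition 5.1.** *Let $d\ge1$, $\sigma>0$ and $\gamma<1+\sqrt d$. There is a problem with cost $\frac\sigma2|x|^2$ and $d$ linearly independent equality constraints, and an input with $|v|\le1$, such that the trajectory starting at the KKT point satisfies $\limsup|x(t)-x^*|\ge\gamma/\sigma$.*

Since $\sqrt{20d+30}\le\sqrt{20}\,(1+\sqrt d)$, the bound (17) is within a factor $\sqrt{20}$ of the best possible for every $d$.

**Remark 2** (a system without equilibria). In $\mathbb R^2$, take
$$f(x)=\tfrac12x_1^2+\tfrac12(x_2-1)^2,\qquad g_{1,2}(x)=(x_1\mp1)^2+x_2^2-R^2,\qquad 0<R\le1.$$
The two discs touch if $R=1$ and are disjoint if $R<1$. We have $\varphi\ge(g_1+g_2)/\sqrt2=\sqrt2\,(|x|^2+1-R^2)$, with equality at the origin, so $x^*=0$. At the origin both constraint gradients are horizontal and $\nabla f$ is vertical. Hence no multiplier exists, even for the shifted constraints. Proposition 3.4 still gives $\limsup|x|\le\sqrt{70}\,\limsup|v|$.

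**Remark 3** (strict convexity is needed). Suppose that a convex $C^1$ cost is affine on a segment $[x^*-\zeta,x^*+\zeta]$ with $\zeta\ne0$. Then $\nabla f$ is constant on that segment. For the constraint $h(x)=x-x^*$ and $v=0$, system (2) has the periodic solution
$$x(t)=x^*+\zeta\cos t,\qquad \lambda(t)=-\nabla f(x^*)+\zeta\sin t.$$
So the strictly convex costs are exactly the convex $C^1$ costs for which Proposition 3.5(ii) holds with every choice of constraints.

## 6 Conclusions

Filtering the multipliers and the mixed potential gives a storage function for primal-dual dynamics that requires no equilibrium. With it we have shown that the worst-case asymptotic peak gain from the port of [1] to the primal error has order $\sqrt d/\sigma$. For strictly convex costs we have also obtained a necessary and sufficient condition for primal convergence. The exact constant between $1+\sqrt d$ and $\sqrt{20d+30}$ remains undetermined. Our results concern inputs to the primal equation, and we make no claim about disturbances in the multiplier equations.

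## APPENDIX

Whenever $x^*$ exists, we translate so that $x^*=0$ and $f(0)=0$. We write $B_1$ for the closed unit ball and $G_1=G_{B_1}$.

### A. Proof of Proposition 3.1

(i) Since $c(0)-s=(0,\min\{g(0),0\})$, we have $P(0,\eta)\le0$. The $C^1$ function $\frac12\varphi^2$ is minimized at $0$, and its gradient there equals that of the convex function $s^\top c$. Hence $s^\top c(\xi)\ge s^\top c(0)=|s|^2$ for all $\xi$, which is the second claim.

(ii) The inequalities follow from (i) and the definitions. For fixed $\xi$, the supremum of $P(\xi,\cdot)$ over $K$ is infinite unless $h(\xi)=h(0)$ and $g(\xi)\le\max\{g(0),0\}$. In that case $\xi$ minimizes $\varphi$, and the supremum equals $f(\xi)\ge0$. At $\xi=0$ it is zero. Applying (F1) on $B_1\times K$ gives $\inf_KG_1=0$.

To pass to $G$, define $J(\xi)=f(\xi)-|\xi|f(\xi/|\xi|)$ for $|\xi|\ge1$, and $J(\xi)=0$ otherwise. For a unit vector $\zeta$, the ratio $f(r\zeta)/r$ is strictly increasing in $r>0$. Therefore $J$ is continuous and nonnegative, and
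$$J(\xi)\ge j_0|\xi|\quad\text{for }|\xi|\ge2,\qquad j_0=\min_{|\zeta|=1}\big(\tfrac12f(2\zeta)-f(\zeta)\big)>0. \tag{19}$$
The function $\psi=\eta^\top(c-s)$ is convex with $\psi(0)\le0$, so $\psi(\xi)\ge|\xi|\psi(\xi/|\xi|)$ for $|\xi|\ge1$. It follows that
$$P(\xi,\eta)\ge J(\xi)-G_1(\eta)\max\{1,|\xi|\}\qquad\forall\,\xi\in\mathbb R^n. \tag{20}$$
If $G_1(\eta)\le j_0$, then (19) and (20) give $G(\eta)\le2G_1(\eta)$. Hence $\inf_KG=0$.

(iii) Convexity of $y^\top c$ gives
$$P(\xi,y)\ge P(x,y)+\nabla_xP(x,y)^\top(\xi-x)+D(\xi,x). \tag{21}$$
Together with $\dot x=-\nabla_xP(x,y)-v$, this proves (7). By (3),
$$(\dot y-s)^\top(y-\eta-rs)=P(x,y)-P(x,\eta+rs)-\pi^\top(\eta+rs).$$
Since $\pi^\top(\eta+rs)\ge0$, inequality (8) follows from (i). ∎

### B. Proof of Proposition 3.2

Suppose the conclusion fails. Then there are $a<t'$ and $\Delta>2\kappa$ with $V(t')>V(a)+(d+1)\Delta$. For $i=0,\dots,d+1$, let $t_i$ be the last time in $[a,t']$ at which $V$ equals $V(a)+i\Delta$. By continuity, $t_0<\dots<t_{d+1}<t'$ and $V\ge V(t_i)$ on $[t_i,t']$. Put $\omega_i=u(t_i)-u(t')$.

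For $i\le j$, integrate (13) over $[t_j,t']$ with $t_i$ in place of $a$. Since $C(V(t')-V(t_j))\ge0$, we obtain
$$\tfrac12|\omega_i|^2-\tfrac12|\omega_j-\omega_i|^2\le\big(\kappa-(j-i)\Delta\big)(t'-t_j).$$
The left side equals $\omega_i^\top\omega_j-\frac12|\omega_j|^2$. The case $i=j$ reads $\frac12|\omega_j|^2\le\kappa(t'-t_j)$. Adding it to the inequality for $i<j$ gives
$$\omega_i^\top\omega_j\le(2\kappa-\Delta)(t'-t_j)<0.$$
The $d+2$ vectors $\omega_0,\dots,\omega_{d+1}$ contradict (F3). ∎

### C. Proof of Proposition 3.3

The change of time unit in Section 3.2 divides $P$, $D$, $G_B$ and $s$ by $\beta$, and leaves $x^*$, $k$ and $b_0$ unchanged. We may therefore take $\beta=1$. We use the filters (11), and note that $\dot w=\ddot u+\dot u$ and $Z\ge0$.

*Step 1: the filters give a lower bound on $P$.* Let $\tilde y(t)=u(t)+ts$. Then $\dot{\tilde y}=-\tilde y+y+s$ and $\tilde y(0)=y(0)$, so $\tilde y(t)\in K$ by variation of constants. Fix $\xi\in B$ and put
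$$\Theta=P(\xi,\tilde y)+b-\tfrac12|x-\xi|^2.$$
By Proposition 3.1(i),
$$\frac{d}{dt}P(\xi,\tilde y)=P(\xi,y+s)-P(\xi,\tilde y)\ge P(\xi,y)-P(\xi,\tilde y).$$
By (7) and (9),
$$\frac{d}{dt}\tfrac12|x-\xi|^2\le P(\xi,y)-P(x,y)-\tfrac12|x-\xi|^2+k.$$
Combining these with the equation for $b$ gives $\dot\Theta\ge-\Theta$. Since $\Theta(0)\ge0$ by (10), we conclude that
$$P(\xi,\tilde y(t))+b(t)\ge\tfrac12|x(t)-\xi|^2\qquad\forall\,\xi\in B,\ t\in[0,t_f]. \tag{22}$$
This gives $G_B(\tilde y)\le b$. Taking $\xi=0$ and using $P(0,\tilde y)\le0$ also gives $\frac12|x|^2\le b$. Thus
$$\tfrac12|x|^2\le b\le V,\qquad G_B(\tilde y)\le b\le V. \tag{23}$$

*Step 2: a dissipation inequality.* Use (8) with $\eta=\tilde y(t)$ and $r=0$. Since $y-\tilde y=\dot u$ and $x\in B$, (23) gives
$$\dot w^\top\dot u\le P(x,y)+b=k-\dot b.$$
The left side equals $\frac{d}{dt}\frac12|\dot u|^2+|\dot u|^2$. Adding the equation for $Z$, we find
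$$\dot V\le k-Z. \tag{24}$$

*Step 3: comparison with a fixed multiplier.* Fix $a\in[0,t_f]$ and $\eta\in K$ with $G_B(\eta)<\infty$, and put $\bar u=\eta-as$. For $t\ge a$, inequality (8) with $r=t-a$ gives
$$\dot w^\top(w-\bar u)\le P(x,y)+G_B(\eta)=G_B(\eta)+k-b-\dot b. \tag{25}$$
Let $\chi=\dot u^\top(u-\bar u)=\frac{d}{dt}\frac12|u-\bar u|^2$. Using $w=u+\dot u$, we compute
$$\dot\chi+\chi=\dot w^\top(u-\bar u)+|\dot u|^2=\dot w^\top(w-\bar u)-\frac{d}{dt}\tfrac12|\dot u|^2.$$
Define
$$H=\chi+b+\tfrac12|\dot u|^2-\tfrac12Z=\chi+V-\tfrac32Z.$$
Since $\dot Z+Z=|\dot u|^2$, the preceding identity and (25) give
$$\dot H+H=\dot w^\top(w-\bar u)+\dot b+b\le G_B(\eta)+k.$$
By (24), $\chi+\frac32\dot V\le H-V+\frac32k$. Integrating the inequality for $H$ therefore shows that, for almost every $t\ge a$,
$$\frac{d}{dt}\Big(\tfrac12|u-\bar u|^2+\tfrac32V\Big)\le e^{-(t-a)}H(a)+\big(1-e^{-(t-a)}\big)G_B(\eta)-V(t)+\tfrac52k. \tag{26}$$

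*Step 4: two choices of $\eta$.* First take $\eta=\tilde y(a)$. Then $\bar u=u(a)$ and $\chi(a)=0$, so $H(a)\le V(a)$. Also $G_B(\eta)\le V(a)$ by (23). Hence (26) implies (13) with $C=\frac32$ and $\kappa=\frac52k$. Proposition 3.2 gives
$$V(t)\le V(a)+5(d+1)k\qquad\text{for }0\le a\le t\le t_f. \tag{27}$$
Since $\dot u(0)=0$, we have $V(0)=b_0$, and (14) follows from (23) and (27).

Next take $a=0$ and any $\eta\in K$ with $G_B(\eta)<\infty$; for other $\eta$, (15) is trivial. Now $\bar u=\eta$ and $H(0)=b_0$. Integrating (26) over $[0,t]$ and using $V\ge0$ and $G_B\ge0$, we obtain
$$\min_{[0,t]}V\le\frac1t\int_0^tV\le G_B(\eta)+\tfrac52k+\frac{|y(0)-\eta|^2+5b_0}{2t}.$$
Apply (27) from a time at which this minimum is attained, and use (23). This proves (15). ∎

### D. Proof of Proposition 3.4

Fix $t_f>0$ and let $\varepsilon=\sup_{[0,t_f]}|v|$. For every $r\ge0$,
$$\frac\sigma2r^2-\varepsilon r\ge\frac\sigma4r^2-\frac{\varepsilon^2}{\sigma}.$$
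So (9) holds with $B=\mathbb R^n$, $\beta=\sigma/2$ and $k=2\varepsilon^2/\sigma^2$. The number $b_0$ is finite because $\beta^{-1}P(\cdot,y(0))$ is $2$-strongly convex. Inequality (15) at $t=t_f$ is then (16).

To obtain (17), apply (16) to the trajectory restarted at a time $t_0$ and let $t\to\infty$. Then take the infimum over $\eta$, using Proposition 3.1(ii), and let $t_0\to\infty$. ∎

### E. Proof of Proposition 3.5

**Part (i).** We first show that the trajectory visits a state at which $|x|$ and $G_1(y)$ are both small. Proposition 3.3 then keeps $x$ near the origin.

*Step 1: for every $\rho>0$ there is an $\alpha>0$ such that every trajectory with $|v|\le\alpha$ has $|x|+G_1(y)<\rho$ at some time.*

The constants $C_1,C_2,C_3$ below depend only on $f$ and $c$. For a nonnegative function of time, write $\mathcal M[\,\cdot\,]=\limsup_{t\to\infty}\frac1t\int_0^t(\cdot)$. Let
$$Q=\nabla_xP(x,y)^\top x-P(x,y).$$
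Taking $\xi=0$ in (21) gives $Q\ge D(0,x)\ge0$.

Let $\mathbf 1_g\in K$ have zeros in the first $m$ places and ones in the last $p$. Since $h$ is affine and each $g_i$ has an affine minorant,
$$\mathbf 1_g^\top(c(x)-s)\ge|c(x)|-C_1(1+|x|).$$
Choose $\eta\in K$ with $G_1(\eta)\le\alpha$, and put
$$E=\tfrac12|x|^2+\tfrac12|y-ts-\eta-\alpha\mathbf 1_g|^2.$$
We have $\dot x^\top x\le-Q-P(x,y)+\alpha|x|$. With (8) and (20), and $C_2=C_1+2$, this gives
$$\dot E\le-Q+\alpha|x|-P(x,\eta+\alpha\mathbf 1_g)\le-Q-J(x)-\alpha|c(x)|+C_2\alpha(1+|x|).$$
By (19), $|x|\le2+J(x)/j_0$. For $\alpha\le j_0/(2C_2)$ we get
$$\dot E\le-Q-\tfrac12J(x)-\alpha|c(x)|+3C_2\alpha.$$
Since $E\ge0$, it follows that
$$\mathcal M[Q+J(x)]\le6C_2\alpha,\qquad \mathcal M[\,|c(x)|\,]\le3C_2. \tag{28}$$

The function $D(0,\cdot)+J$ is continuous, positive away from $0$, and at least $j_0|x|$ for $|x|\ge2$. So for each $r>0$ there is a constant $A_r$ with $|x|\le r+A_r(D(0,x)+J(x))$ for all $x$. Hence
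$$\mathcal M[\,|x|\,]\le r+6C_2A_r\alpha. \tag{29}$$

To estimate $G_1(y)$, fix $\theta>0$ and put
$$\Psi(t)=\max_{\xi\in B_1}\big\{-\theta P(\xi,y(t))-x(t)^\top\xi\big\}.$$
This function is locally Lipschitz, and it is nonnegative because $\xi=0$ is admissible. Consider a time at which $\Psi$ and $z$ are differentiable and (2) holds, and let $\xi$ be a maximizer at that time. With this $\xi$ held fixed, the expression in braces touches $\Psi$ from below, so the two have the same derivative. Let $C_3=\max_{B_1}|c-s|$. By (3) and (21),
$$\dot\Psi=-\theta\dot y^\top(c(\xi)-s)+(\nabla_xP(x,y)+v)^\top\xi\le C_3\theta|c(x)|+P(\xi,y)+Q+\alpha.$$
Also $-\theta P(\xi,y)+|x|\ge\Psi\ge\theta G_1(y)-|x|$, so $P(\xi,y)\le-G_1(y)+2|x|/\theta$. Averaging in time, and using $\Psi\ge0$ and (28), we find
$$\mathcal M[G_1(y)]\le3C_2C_3\theta+\frac2\theta\,\mathcal M[\,|x|\,]+(6C_2+1)\alpha. \tag{30}$$
Choose first $\theta$, then $r$, and then $\alpha$ small enough. By (29) and (30), $\mathcal M[\,|x|+G_1(y)]<\rho$. This proves Step 1.

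*Step 2: the trajectory stays near the origin.* We may assume $\delta<1$. Put $k=\delta^2/(10d+14)$. The function $D$ is continuous, nonnegative, and positive off the diagonal. By compactness there is a $\beta>0$ with
$$D(\xi,\xi')\ge\beta\big(|\xi-\xi'|^2-k/2\big)\qquad\forall\,\xi,\xi'\in B_1. \tag{31}$$
If $|v|\le\beta\sqrt k$, then $|v|\,|\xi-x|\le\frac\beta2(|\xi-x|^2+k)$. So (9) holds with $B=B_1$ for as long as $x\in B_1$.

Choose $\rho>0$ with $2\rho^2+3\rho/\beta\le k/2$, take $\alpha$ from Step 1, and let $\varepsilon=\min\{\alpha,\beta\sqrt k\}$. Suppose $\limsup|v|<\varepsilon$. After a time shift, $|v|\le\varepsilon$ on $[0,\infty)$. After a further shift, Step 1 allows us to assume $|x(0)|+G_1(y(0))<\rho$. In particular $|x(0)|<1$.

Let $\hat\xi$ minimize $P(\cdot,y(0))$ over $B_1$, and put $k'=\rho/\beta+k/2$. First order optimality, (21) and (31) give
$$\beta^{-1}P(\xi,y(0))\ge|\xi-\hat\xi|^2-k'\qquad\forall\,\xi\in B_1.$$
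Taking $\xi=0$ shows that $|\hat\xi|^2\le k'$. Since $\frac12|x(0)-\xi|^2\le|x(0)-\hat\xi|^2+|\xi-\hat\xi|^2$, we obtain
$$b_0\le|x(0)-\hat\xi|^2+k'\le2\rho^2+3k'\le2k.$$
On every interval $[0,t_f]$ on which $x\in B_1$, inequality (14) now gives $|x|^2\le(10d+14)k=\delta^2<1$. Hence $x$ never reaches the boundary of $B_1$, and $|x(t)|\le\delta$ for all $t\ge0$.

Finally, suppose $f$ is $\sigma$-strongly convex on a closed ball $B$ centred at $0$. For small enough $\limsup|v|$, we have just shown that $x(t)$ eventually remains in $B$. The argument of Appendix D, with this $B$ in place of $\mathbb R^n$, gives (17).

**Part (ii).** Part (i) gives $x(t)\to0$, so $\dot\lambda\to h(0)$. For each inequality constraint there are three cases.

- If $g_i(0)>0$, then eventually $\dot\mu_i=g_i(x)\to g_i(0)$.
- If $g_i(0)=0$, then $|\dot\mu_i|\le|g_i(x)|\to0$.
- If $g_i(0)<0$, then $\mu_i$ vanishes from some finite time on.

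Thus $\dot y\to s$.

Now let $v=0$ and suppose there is a KKT point, that is, an equilibrium of (2). Then $s=0$, and $z$ is bounded by (4). Let $z(t_j)\to\hat z$ with $t_j\to\infty$. By (4), the curves $z(t_j+\cdot)$ converge uniformly to the trajectory starting at $\hat z$. That trajectory is constant, because $x\to0$ and $\dot y\to0$. So $\hat z$ is a KKT point, and $|z(t)-\hat z|$ decreases to zero by (4).

**Part (iii).** Here $x^*$ is not assumed to exist. Let $v=0$, and suppose that $x(t_j)\to\hat x$ for some $t_j\to\infty$. We show that (5) has a solution.

Apply (4) to $z(\cdot)$ and $z(\cdot+r)$, where $r>0$. This gives
$$|z(t+r)-z(t)|\le|z(r)-z(0)|, \tag{32}$$
so $z$ is globally Lipschitz. It also gives
$$\int_0^\infty\big(\nabla f(x(t+r))-\nabla f(x(t))\big)^\top\big(x(t+r)-x(t)\big)\,dt<\infty.$$
Pass to a subsequence along which $x(t_j+\cdot)$ converges locally uniformly to a continuous curve $X$. The integrand is nonnegative, so its integral over $[t_j,t_j+1]$ tends to zero. Strict monotonicity of $\nabla f$ yields $X(t+r)=X(t)$ for $t\in[0,1]$. Since $r$ is arbitrary,
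$$x(t_j+\cdot)\to\hat x\quad\text{uniformly on bounded intervals.} \tag{33}$$

We claim that $\Phi=f+\frac12\varphi^2$ has bounded sublevel sets. Otherwise, by (F2), it is bounded above on a ray $\{r\zeta:r\ge0\}$ with $\zeta\neq0$. Then $f$ is bounded above on this ray. Since $f$ has an affine minorant, also $\varphi(r\zeta)=O(\sqrt r)$. Hence $h$ is constant in the direction $\zeta$, and by (F2) both $f$ and all the $g_i$ are nonincreasing in that direction. Strict convexity gives $\zeta^\top\nabla f(\hat x)<0$, and (2) gives $\zeta^\top\dot x\ge-\zeta^\top\nabla f(x)$. Integrating over $[t_j,t_j+1]$ and using (33), we get $0\ge-\zeta^\top\nabla f(\hat x)>0$. This contradiction proves the claim.

Let $\xi_0$ minimize $\Phi$ and put $\eta=c^+(\xi_0)\in K$. Then $\nabla_xL(\xi_0,\eta)=\nabla\Phi(\xi_0)=0$, so $L(\cdot,\eta)$ is bounded below. Fix any $\xi\in\mathbb R^n$ and let $R(t)=|z(t)-(\xi,\eta)|$. By (3) and convexity, and since $y^\top c(\xi)\le|y|\varphi(\xi)$,
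$$\frac{d}{dt}\tfrac12R^2\le L(\xi,y)-L(x,\eta)\le C_\xi+\varphi(\xi)R$$
for some constant $C_\xi\ge0$. For every $M>0$ this gives $\frac{d}{dt}\sqrt{R^2+M^2}\le C_\xi/M+\varphi(\xi)$. Therefore
$$\limsup_{r\to\infty}\frac{|z(r)-z(0)|}{r}\le\varphi(\xi). \tag{34}$$

On the other hand, $\dot\lambda=h(x)$ and $\dot\mu_i\ge g_i(x)$. By (33) and (32), for every $r>0$,
$$r\varphi(\hat x)\le\liminf_{j\to\infty}|y(t_j+r)-y(t_j)|\le|z(r)-z(0)|.$$
With (34), this shows that $\varphi(\hat x)\le\varphi(\xi)$ for every $\xi$. The closed set $\operatorname{argmin}\varphi$ is therefore nonempty. On this set $f$ differs from $\Phi$ by a constant, so $f$ attains its minimum there. ∎

### F. Proof of Proposition 5.1

By a change of time unit and linearity, it suffices to treat $\sigma=1$. Let $n=d$ and $0<\varrho<\frac12$, and put
$$r_i=\varrho^{\,i},\qquad h_i(x)=\sqrt{r_i(1-r_i)}\;x_i,\qquad i=1,\dots,d.$$
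The KKT point is the origin. The system splits into $d$ linear systems of order two, the $i$th having poles $-r_i$ and $-(1-r_i)$. From the zero state,
$$x_i(t)=-\int_0^t\dot Y_i(r)\,v_i(t-r)\,dr,\qquad Y_i(t)=\frac{e^{-r_it}-e^{-(1-r_i)t}}{1-2r_i}.$$

Let $Y=(Y_1,\dots,Y_d)$ and $I=\int_0^\infty|\dot Y|<\infty$. Put $t_j=j^2$, and on $(t_{j-1},t_j]$ choose
$$v(t)=-\dot Y(t_j-t)/|\dot Y(t_j-t)|,$$
with $v(t)=0$ where the denominator vanishes. Since $t_j-t_{j-1}\to\infty$, we have $\sum_ix_i(t_j)\to I$. Hence $\limsup|x|\ge I/\sqrt d$.

Now let $a_i=\varrho^{-i-1/2}$ for $i=0,\dots,d$. As $\varrho\to0$, for each $i\ge1$ we have $Y_i(a_0)\to1$, $Y_i(a_{i-1})\to1$ and $Y_i(a_i)\to0$. Since $Y(0)=0$, splitting the integral at $a_0,\dots,a_d$ gives
$$I\ge|Y(a_0)|+\sum_{i=1}^d|Y_i(a_i)-Y_i(a_{i-1})|\ \longrightarrow\ \sqrt d+d.$$
Thus $I/\sqrt d\ge\gamma$ for small enough $\varrho$. ∎
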